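\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\X}{\vec{X}}
\newcommand{\x}{\vec{x}}
\newcommand{\xxi}{\vec{\xi}}
\newcommand{\eeta}{\vec{\eta}}
\newcommand{\aalpha}{\vec{\alpha}}
\newcommand{\bbeta}{\vec{\beta}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tA}{\tilde A}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\title{Efficient Adjustment for Participation Bias in Case-Control Genetic Association Studies without a Missingness Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
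When the decision or ability to provide DNA depends on genotype, a case-control analysis of the genotyped subjects is biased. Wang et al.\ \cite{wang2024} corrected this bias using genotypes of the spouse and a child of each non-participant. They established asymptotic normality for discrete covariates under a correctly specified parametric missingness model. We show that no missingness model is needed. A child reveals at most one of the two missing alleles, so the completeness condition used for proxy variables fails. Nevertheless, three moment equations have the log-additive odds ratios and the allele frequency as their unique solution, under the same non-collinearity condition as with complete data. Participation may depend arbitrarily on phenotype, covariates and genotype. The bounded covariates may be continuous and arbitrarily associated with genotype, and any one blood relative can serve as the proxy. We construct a root-$N$ asymptotically normal estimator that attains the semiparametric efficiency bound under a positivity condition, including at the null hypothesis of no association. An augmented version is efficient when a logistic missingness model is imposed. We also show that, with one child, identification fails if a gene-environment interaction is added or the Hardy-Weinberg constraint is removed.

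\bigskip\noindent
{\bf Keywords:} Participation bias, Non-ignorable missingness, Family-supplemented design, Identifiability, Semiparametric efficiency, Case-control studies.
\end{abstract}

\section{Introduction}
\label{intro}
Subjects selected for a case-control genetic association study may die, fall too ill, or decline to take part before their DNA is collected. If these events are related to the variant under study, the missingness is non-ignorable, and odds ratios estimated from participants suffer from participation bias. The family-supplemented design of Chen, Weinberg and Chen \cite{chen2016} responds by genotyping relatives of the missing cases. Wang et al.\ \cite{wang2024} extended the design to missing controls and to covariates that are correlated with genotype. Their family-supplemented weighted empirical likelihood method (FS-WEL) fits a logistic model for participation and weights each participant by the inverse of the fitted probability. Their main result, Corollary~1 of \cite{wang2024}, gives asymptotic normality of the resulting estimator. It requires a correct missingness model, covariates with finitely many values and a rare disease approximation. Identifiability and nonsingularity are left to regularity conditions, and efficiency is not established.

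Reasons for non-participation are seldom known, so the missingness model is hard to justify. In the general literature on non-ignorable missingness, a relative's genotype would be called a shadow variable. Methods that use such a variable and leave the missingness mechanism unspecified typically rest on a completeness condition \cite{dh2010,miao2024,zhao2022,zuo2026}. That condition fails for a spouse and one child. The child receives one allele from the subject, so a group of heterozygotes cannot be told apart from an equal mixture of the two homozygotes. Li, Miao and Tchetgen Tchetgen \cite{li2023} dispensed with completeness for means of functions that have an unbiased surrogate. Here these are the functions affine in the allele count, which in general exclude the logistic score. Recent distribution-free estimation for logistic regression with missing covariates \cite{ray2026} assumes that they are missing completely at random. To our knowledge, no existing result identifies the covariate-adjusted odds ratios in this design when missingness is unrestricted.

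In this work, we remove the missingness model and the restriction to discrete covariates. We prove global identifiability and nonsingularity from primitive conditions, for any family configuration and any known prevalence, with the rare disease model as a special case. The main step is a monotonicity argument: the single constraint that Hardy-Weinberg Equilibrium (HWE) places on the marginal heterozygote frequency determines the genetic odds ratio, although HWE may fail within every covariate stratum. We then find all moment restrictions implied by the model and obtain an efficient estimator, with no smoothness assumption on any nuisance function. We call it the family-supplemented allele moment method (FS-AM).

Section~\ref{methods} develops FS-AM and states its large sample properties. Section~\ref{results} gives a worked example, compares FS-AM with FS-WEL under a logistic missingness model, and shows where identification ends. Section~\ref{discussion} discusses the remaining assumptions. All proofs are in the supplementary material that follows it.

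\section{Methods}
\label{methods}
\subsection{Framework and Notation}
Let $Y$ indicate case status, let $\X\in\mathbb R^q$ be the covariates, and let $G\in\{0,1,2\}$ count the copies of an allele with frequency $\theta$. Write
\[
A=G/2,\qquad H=I(G=1)/2,\qquad \P_\theta(g)=\binom2g\theta^g(1-\theta)^{2-g}.
\]
We have independent random samples of $N_0$ controls and $N_1$ cases. The total $N=N_0+N_1$ tends to infinity with $\rho_y=N_y/N\in(0,1)$ fixed. The symbols $\P$ and $E$ refer to the mixture of the control and case distributions with weights $\rho_0$ and $\rho_1$, and $\PN$ is the sample mean. The logistic association model is equivalent to an exponential tilt between the two groups \cite{satten1993}, so we state it directly under $\P$.
\begin{enumerate}[label=(A\arabic*),series=ass]
\item $\P(Y=1|\X,G)/\P(Y=0|\X,G)=\lambda\psi^G$, where $\lambda=\lambda(\X)=\exp(\gamma+\X^T\bbeta_1)$ and $\psi=e^{\beta_2}$.
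\end{enumerate}
The parameter of interest is $\eeta=(\bbeta_1^T,\beta_2,\theta)^T$, and we put $\xxi=(\gamma,\eeta^T)^T$. Let $p\in[0,1)$ be the known prevalence, and set $\omega_0=(1-p)/\rho_0$ and $\omega_1=p/\rho_1$. HWE in the population reads as follows.
\begin{enumerate}[label=(A\arabic*),resume=ass]
\item $E\{\omega_Y I(G=g)\}=\P_\theta(g)$ for $g=0,1,2$.
\end{enumerate}
The choice $p=0$ imposes HWE on the controls, which is the rare disease model of \cite{wang2024}.

For each subject, a \emph{configuration} $C$ specifies a finite pedigree in which the subject is not inbred, together with the members who are genotyped. These must include the subject or a blood relative. For a participant, $C$ may simply be ``self''. In group $Y=y$, $C$ ranges over a given finite list $\CC_y$. Let $F$ be the vector of genotypes obtained, so that the observed data are $O=(Y,\X,C,F)$. Let $K_\theta(f|c,g)$ be the probability of $f$ given $G=g$ under Mendelian transmission and independent Bernoulli$(\theta)$ founder alleles.
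\begin{enumerate}[label=(A\arabic*),resume=ass]
\item $\P(F=f|Y,\X,G=g,C=c)=K_\theta(f|c,g)$.
\item $\X$ takes values in a fixed bounded set, and no nontrivial linear combination of $1,\X,G$ vanishes almost surely. The true $\xxi$ is interior to a compact convex set $\Xi\subset\mathbb R^{q+2}\times(0,1)$.
\end{enumerate}
Assumption (A3) also underlies the missingness equation of \cite{wang2024}. We assume nothing further about the distribution of $\X$ given $G$, or about the missingness mechanism
\[
\pi(c|y,\x,g)=\P(C=c|Y=y,\X=\x,G=g).
\]
In particular, participation may be impossible for some genotypes or covariate values.

Call a configuration \emph{two-allele} if, with positive probability, both of the subject's alleles are carried identically by descent among the genotyped members. Otherwise call it \emph{one-allele}. The subject, both parents, a full sibling, or two children give two-allele configurations. One parent, a half sibling, or one child with or without the spouse give one-allele configurations.

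\begin{Lemma}\label{lem:family}
Each $K_\theta(f|c,g)$ is a polynomial in $\theta$ that is positive on $(0,1)$ or identically zero. For every $c$ there are a statistic $D=D(c,F)$ and a known constant $r_c>0$ such that
\begin{equation}\label{eq:surrogate}
\tA=\theta+(D-\theta)/r_C\qquad\text{satisfies}\qquad E(\tA|Y,\X,G,C)=A .
\end{equation}
The matrix $\{K_\theta(f|c,g)\}_{f,g}$ has rank three for all $\theta$ if $c$ is two-allele. If $c$ is one-allele, it has rank two and is affine in $g$.
\end{Lemma}

Any choice of $D$ satisfying \eqref{eq:surrogate} for all $\theta$ may be used. For a participant, $\tA=G/2$. For a non-participant with spouse genotype $G^s$ and child genotype $G^c$, we may take $\tA=G^c-G^s/2$. Replacing $A$ by $\tA$ is the corrected score device of Nakamura \cite{nakamura1990}, and $\tA$ is a representer in the sense of \cite{li2023}. The difficulty is that a one-allele configuration provides no such surrogate for $H$.

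\subsection{Estimating Equations for the Association Model}
We look for estimating functions that are affine in $G$ within each group. Checking $G=0,1,2$ gives
\begin{equation}\label{eq:identities}
\psi^G(1-A)=1-A+(\psi-1)H,\qquad \psi^{G-1}A=\psi A-(\psi-1)H .
\end{equation}
The sum of these identities is free of $H$. The first one expresses $H$ through a contrast between cases and controls. Accordingly, put $V=\{Y-(1-Y)\lambda\}(1-\tA)$ and define
\begin{align}
m_1&=Y(1-\tA+\tA/\psi)-(1-Y)\lambda(1-\tA+\psi\tA),\label{eq:m1}\\
u_1&=\omega_Y(\tA-\theta),\label{eq:u1}\\
u_2&=(\omega_0/\lambda+\omega_1\psi)V-(\psi-1)\,\omega_Y\,\theta(1-\theta).\label{eq:u2}
\end{align}

To verify unbiasedness, consider any $h(O)$ for which $\sum_f h(y,\x,c,f)K_\theta(f|c,g)$ is the same for all $c\in\CC_y$. Denote this common value by $\bar h(y,\x,g)$, and put
\[
\LL h=\bar h(0,\x,g)+\lambda\psi^g\bar h(1,\x,g),\qquad W=\omega_0+\omega_1\lambda\psi^g .
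\]
Then $E(h|\X,G)=\LL h/(1+\lambda\psi^G)$. Hence $\LL h=0$ implies $E(h|\X)=0$. By (A2), $\LL h=Wk(g)$ implies $Eh=\sum_g k(g)\P_\theta(g)$. From \eqref{eq:identities} and $WH=(\omega_0+\omega_1\lambda\psi)H$ we obtain
\begin{equation}\label{eq:L}
\begin{aligned}
\LL m_1&=0,& \LL V&=(\psi-1)\lambda H,\\
\LL u_1&=W(A-\theta),&\qquad \LL u_2&=(\psi-1)W\{H-\theta(1-\theta)\}.
\end{aligned}
\end{equation}
The true parameter therefore solves
\begin{equation}\label{eq:core}
E(m_1|\X)=0\ \text{ almost surely},\qquad Eu_1=0,\qquad Eu_2=0 .
\end{equation}

\begin{Theorem}\label{thm:ident}
Assume (A1)--(A4).
\begin{enumerate}[label=(\alph*)]
\item The true $\xxi$ is the only solution of \eqref{eq:core}. In particular, $\xxi$ is identified, whatever the missingness mechanism.
\item If the derivatives at the true $\xxi$ of the three left sides of \eqref{eq:core} vanish in a direction $v$, the first almost surely, then $v=0$.
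\item If $G$ is not almost surely a function of $\X$, then $(\lambda,\psi,\theta)$ remains the only solution when both the true and the candidate $\lambda(\cdot)$ are arbitrary measurable functions bounded away from zero and infinity.
\end{enumerate}
\end{Theorem}

The non-collinearity in (A4) is necessary even when every subject is genotyped. Thus non-participation causes no loss of identifiability at any parameter value.

\subsection{Estimating Equations for the Family Data}
\label{family}
The family genotypes satisfy further restrictions, which matter for efficiency. We enlarge $m_1$ to a vector $\vec m$ and $(u_1,u_2)$ to a vector $\vec u$ in two steps.

First, let $\Pi_{\theta,c}$ be the Euclidean projection onto the orthogonal complement of the vectors $K_\theta(\cdot|c,g)$, $g=0,1,2$. Let $\vec 1_F$ be the indicator vector of the observed value of $F$. For each $y$ and $c\in\CC_y$, append to $\vec m$ the vector
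\begin{equation}\label{eq:null}
I(Y=y,C=c)\,\Pi_{\theta,c}\vec 1_F .
\end{equation}
Its conditional mean given $(Y,\X,G,C)$ is zero. It is smooth in $\theta$ because the ranks in Lemma~\ref{lem:family} are constant.

Second, call group $y$ \emph{fully informative} if every $c\in\CC_y$ is two-allele. In such a group, the Moore-Penrose inverse of the matrix in Lemma~\ref{lem:family} gives a statistic $\tilde H$, smooth in $\theta$, whose conditional mean is $H$. Then $B_y=I(Y=y)(\lambda\psi)^{-y}\tilde H$ satisfies $\LL B_y=H$. For each fully informative group, append
\begin{equation}\label{eq:extra}
V-(\psi-1)\lambda B_y\ \text{ to }\vec m,\qquad
(\omega_0+\omega_1\lambda\psi)B_y-\omega_Y\theta(1-\theta)\ \text{ to }\vec u .
\end{equation}
If both groups are fully informative, also append $B_0-B_1$ to $\vec m$. In the spouse-child design with non-participants in both groups, this second step is empty. In every design, $E(\vec m|\X)=\vec 0$ and $E\vec u=\vec 0$ at the true parameter.

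\subsection{Asymptotic Properties}
\label{asymptotics}
We combine the restrictions through a minimum distance estimator in the spirit of \cite{dl2004}, followed by one regularized step of the generalized method of moments. This weighting is due to Carrasco and Florens \cite{cf2000}. Bennett and Kallus \cite{bk2023} proved its efficiency for conditional moment models with uniformly invertible conditional covariance. Our conditional covariance can be singular and our sampling is retrospective, so we give a direct proof. We must also show that our restrictions exhaust the information in the model.

Let $\phi(\x)=(\x^{j}/\sqrt{j!})_{j}\in\ell^2$, where $j$ ranges over all multi-indices, so that $\langle\phi(\x),\phi(\x')\rangle=\exp(\x^T\x')$. Define
\[
\Psi(O;\xxi)=\big(\vec m(O;\xxi)\otimes\phi(\X),\ \vec u(O;\xxi)\big),
\]
an element of the Hilbert space $\HH=(\ell^2)^{\dim\vec m}\times\mathbb R^{\dim\vec u}$. At the true parameter, let $\Gamma=E(\partial\Psi/\partial\xxi^T)$, and let $\Omega=\sum_y\rho_y\,\mathrm{cov}(\Psi|Y=y)$ be the within-group covariance operator. An asterisk denotes an adjoint.

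Let $\tilde\xxi$ minimize $\|\PN\Psi(\xxi)\|^2$ over $\Xi$. Let $\hat\Gamma$ and $\hat\Omega$ be the sample versions of $\Gamma$ and $\Omega$ at $\tilde\xxi$. For $\tau=\tau_N>0$, the FS-AM estimator $\hat\xxi$ and its variance estimator $\hat\Sigma$ are given by
\begin{equation}\label{eq:estimator}
\hat\Lambda=(\hat\Omega+\tau)^{-1}\hat\Gamma\{\hat\Gamma^*(\hat\Omega+\tau)^{-1}\hat\Gamma\}^{-1},\qquad
\hat\xxi=\tilde\xxi-\hat\Lambda^*\PN\Psi(\tilde\xxi),\qquad
\hat\Sigma=\hat\Lambda^*\hat\Omega\hat\Lambda .
\end{equation}
The inverse in braces exists with probability tending to one.

By a \emph{path} we mean a family of observed-data laws in the model that starts at the true law, is differentiable in quadratic mean, and along which $\xxi$ is differentiable. An estimator is \emph{regular} if its limit law, after centering at the moving parameter, is unchanged by $N^{-1/2}$ perturbations along paths \cite[Section 25.3]{van1998}. The following condition is used for efficiency but not for asymptotic normality.
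\begin{enumerate}
\item[(P)] $\P(G=g,C=c|Y=y,\X)>0$ almost surely, for all $y$, $g$ and $c\in\CC_y$.
\end{enumerate}
No uniform lower bound is required, and $\CC_y$ need not contain ``self''.

\begin{Theorem}\label{thm:main}
Assume (A1)--(A4), and let $\tau_N\to0$ with $N\tau_N^3\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every missingness mechanism, $\hat\xxi$ is regular and asymptotically linear, and
\[
\sqrt N(\hat\xxi-\xxi)\xrightarrow{D}N(\vec 0,\Sigma),\qquad
v^T\Sigma v=\inf\{\langle a,\Omega a\rangle:\ a\in\HH,\ \Gamma^*a=v\}<\infty .
\]
Moreover $\hat\Sigma\to\Sigma$ in probability, and the block of $\Sigma$ for $\eeta$ is positive definite.
\item If (P) also holds, then $\hat\xxi$ is semiparametrically efficient in the model (A1)--(A4). No regular estimator has asymptotic variance below $v^T\Sigma v$ in any direction $v$. This holds at every parameter value, including $\beta_2=0$.
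\end{enumerate}
\end{Theorem}

The null value needs a separate argument in (b). There, different missingness mechanisms and genotype-covariate distributions can produce the same observed law while giving different scores for $\beta_2$. The bound has to account for all of these scores.

\subsection{Approach Implementation}
All computations are finite dimensional, because $\langle\Psi_i,\Psi_j\rangle=\vec m_i^T\vec m_j\exp(\X_i^T\X_j)+\vec u_i^T\vec u_j$, and the same holds for derivatives.
\begin{enumerate}
\item Form $\vec m_i$ and $\vec u_i$ from \eqref{eq:m1}--\eqref{eq:u2} and Section~\ref{family}.
\item Minimize $N^{-2}\sum_{i,j}\langle\Psi_i,\Psi_j\rangle$ over $\Xi$ to obtain $\tilde\xxi$.
\item Center each $\Psi_i(\tilde\xxi)$ at its group mean, divide by $\sqrt N$, and let $U:\mathbb R^N\to\HH$ have these columns. Then $(\hat\Omega+\tau)^{-1}=\tau^{-1}\{I-U(U^*U+\tau)^{-1}U^*\}$, where $U^*U$ is an $N\times N$ matrix.
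\item Evaluate \eqref{eq:estimator}, for example with $\tau$ proportional to $N^{-1/4}$, and form Wald intervals from $\hat\Sigma/N$.
\end{enumerate}

\section{Results}
\label{results}
\subsection{Worked Example}
With no covariates and $p=0$, equations \eqref{eq:core} reduce to
$\beta_2=\mathrm{logit}\,E(\tA|Y=1)-\mathrm{logit}\,E(\tA|Y=0)$.
This is the allelic odds ratio, whose relation to HWE is classical \cite{sasieni1997}. It cannot simply be applied within covariate strata.

To see this, take a setting from the simulations of \cite{wang2024} in the rare disease limit. Let $\theta=0.2$ and $\psi=1.5$, and let a binary $X$ equal one with probability $0.3$, $0.5$ and $0.35$ for controls with $G=0,1,2$. In controls, the frequencies of the two alleles are in the ratio $0.528:0.106$ when $X=0$ and $0.272:0.094$ when $X=1$. In cases, the ratios are $0.568:0.1785$ and $0.312:0.1515$. The stratum-specific allelic odds ratios are therefore $1.565$ and $1.405$, which falsely suggests an interaction. Eliminating $\lambda$ from \eqref{eq:core} instead gives
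\[
\frac{0.568\,(0.528+0.106\psi)}{0.568+0.1785/\psi}+\frac{0.312\,(0.272+0.094\psi)}{0.312+0.1515/\psi}=0.64+0.16\psi .
\]
This equation involves only allele frequencies and the covariate distribution, and it is the same for every missingness mechanism. Both sides equal $0.88$ at $\psi=1.5$, and by Theorem~\ref{thm:ident} there is no other positive root.

\subsection{Comparison under a Logistic Missingness Model}
A correct missingness model carries information, so an estimator that uses one may have smaller variance than $\Sigma$. FS-AM can make full use of that information. Suppose, as in \cite{wang2024}, that participants ($R=1$) have configuration ``self'' and that all non-participants ($R=0$) share one other configuration. Suppose also that
\begin{equation}\label{eq:miss}
\mathrm{logit}\,\pi_\alpha=\aalpha^T\vec d(Y,\X,G),\qquad \pi_\alpha=\P(R=1|Y,\X,G).
\end{equation}
Here $\vec d$ is bounded, is affine in $G$, and has components that are linearly independent as random variables. The true $\aalpha$ is interior to a compact convex set. This covers the model with $\vec d=(1,Y,X,G,YX,YG)^T$ used in the simulations of \cite{wang2024}. Append to $\vec u$ the functions
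\[
\vec u_3=Re^{-\aalpha^T\vec d}\vec d-(1-R)\,\vec d(Y,\X,2\tA),\qquad
\vec u_4=\big[\omega_YR\,\pi_\alpha^{-1}\{I(G=g)-\P_\theta(g)\}\big]_{g=0,1,2}.
\]
Append to $\vec m$ the vector $\Pi(\X)\vec 1_{(Y,C,F)}$. Here $\Pi(\x)$ projects onto the orthogonal complement of the three vectors
\[
\vec b_g(\x)=\big\{(\lambda\psi^g)^y\,\pi(c|y,\x,g)\,K_\theta(f|c,g)\big\}_{y,c,f},\qquad g=0,1,2,
\]
with $\pi$ given by \eqref{eq:miss}.

\begin{Corollary}\label{cor:param}
Assume (A1)--(A4) and \eqref{eq:miss}, and let $\tau_N$ be as in Theorem~\ref{thm:main}. The estimator \eqref{eq:estimator} of $(\xxi,\aalpha)$ based on the augmented moments is regular, root-$N$ asymptotically normal and semiparametrically efficient in this smaller model. Its variance estimator is consistent.
\end{Corollary}

Consequently, wherever FS-WEL is regular in this model, the augmented estimator of $(\eeta,\aalpha)$ has an asymptotic covariance no larger than that of FS-WEL. It also allows continuous covariates.

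\subsection{Limits of Identification}
Theorem~\ref{thm:ident} uses a common genetic odds ratio and the HWE constraint. With one-allele proxies in both groups, neither can simply be dropped. Consider two enlargements of the model, both of which keep (A3). Model~I adds a term $\beta_3XG$ to the log odds. Model~II replaces (A2) by $E(\omega_YA)=\theta$, leaving the subjects' heterozygote frequency free.

\begin{Proposition}\label{prop:sharp}
Let $X$ be binary, and suppose that (A1)--(A4) and (P) hold with $\beta_2\ne0$. If neither group is fully informative, the same observed law is generated by a member of Model~I with $\beta_3\neq0$, and by a member of Model~II with a different $\beta_2$. If at least one group is fully informative, all log odds ratios are identified at this law in both models.
\end{Proposition}

\section{Discussion}
\label{discussion}
In a family-supplemented study, a log-additive genetic effect can be estimated at the parametric rate without knowing why subjects are missing. One blood relative per non-participant is enough. Proposition~\ref{prop:sharp} also bears on design. To study interactions without restricting the missingness, one should collect a two-allele configuration for every subject in at least one of the two groups.

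Several assumptions remain. Condition (A3) excludes participation or availability of relatives that depends on their genotypes beyond the subject's own. Population stratification can violate both (A2) and (A3). The prevalence must be known or treated as negligible. Our results are asymptotic and pointwise in the underlying law. We have not studied finite sample performance or the practical choice of $\tau$.

\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:family}}
Condition on the inheritance pattern, which records the founder gene from which each gene in the pedigree descends. The pattern is independent of the founder alleles. Since the subject is not inbred, the subject's alleles $A_1,A_2$ come from distinct founder genes. They are thus independent Bernoulli$(\theta)$ variables, independent of the pattern. Summing over patterns and the remaining founder alleles writes $K_\theta(f|c,g)$ as a nonnegative combination of terms $\theta^i(1-\theta)^j$. This proves the first claim.

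Suppose that $l$ people are genotyped. Their total allele count is $J=n_1A_1+n_2A_2+J_0$, where $n_i$ counts the copies of the subject's $i$th gene among them. Given the pattern, $J_0$ is independent of $(A_1,A_2)$ and has mean $(2l-n_1-n_2)\theta$. Since $E(A_i|G)=A$, equation \eqref{eq:surrogate} holds with $D=J/(2l)$ and $r_c=E(n_1+n_2)/(2l)>0$. Both $1$ and $A$ are therefore conditional means of statistics, and the rank is at least two.

The second difference in $g$ of $E(J^2|G=g)$ is $2E(n_1n_2)$. It is positive for a two-allele configuration, so the rank is then three. For a one-allele configuration, the law of $F$ given the pattern and $(A_1,A_2)$ depends on at most one of $A_1,A_2$. Its second difference in $g$ is therefore zero. \qed

\subsection{Proof of Theorem~\ref{thm:ident}}
Primes denote a candidate parameter and functions evaluated at it. Expectations are under the true law. By \eqref{eq:surrogate},
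\begin{equation}\label{eq:theta}
Eu_1'=(\theta-\theta')E(\omega_Y/r_C),
\end{equation}
and the last factor is positive. We may therefore take $\theta'=\theta$. Put $s_g=\P(Y=0,G=g|\X)$ and
\begin{gather*}
\epsilon_g=\frac{\lambda\psi^g}{\lambda'\psi'^g}-1,\qquad
(w_0,w_1,w_2)=\Big(1,\frac{1+\psi'}2,\psi'\Big),\\
(z_0,z_1,z_2)=\Big(\omega_0+\omega_1\lambda'\psi',\ \frac{\psi'(\omega_0+\omega_1\lambda')}{1+\psi'},\ 0\Big).
\end{gather*}
Consider the full-data function
\[
t=(\omega_0/\lambda'+\omega_1\psi')V'-(\psi'-1)\omega_YH .
\]
By (A2), $Et=Eu_2'$. Write $\bar t=E(t|Y,\X,G)$. By \eqref{eq:L} at the candidate parameter, both $h=m_1'$ and $h=t$ satisfy $\bar h(0,\x,g)+\lambda'\psi'^g\bar h(1,\x,g)=0$. For either of them, therefore,
\[
E(h|\X)=\sum_gs_g\{\bar h(0,\X,g)+\lambda\psi^g\bar h(1,\X,g)\}=\sum_gs_g\epsilon_g\,\lambda'\psi'^g\bar h(1,\X,g).
\]
Evaluating $\lambda'\psi'^g\bar h(1,\X,g)$ at $g=0,1,2$ gives
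\begin{equation}\label{eq:two}
E(m_1'|\X)=\lambda'\sum_gs_gw_g\epsilon_g,\qquad E(t|\X)=\sum_gs_gw_gz_g\epsilon_g .
\end{equation}
When the first expression vanishes, Chebyshev's covariance identity gives
\begin{equation}\label{eq:cheb}
E(t|\X)=\frac{\sum_{g<j}s_gw_gs_jw_j(z_g-z_j)(\epsilon_g-\epsilon_j)}{\sum_gs_gw_g}.
\end{equation}
Now $z_0>z_1>z_2$, because $z_0-z_1=(\omega_0+\omega_1\lambda'\psi'^2)/(1+\psi')$ and $\omega_0>0$. For $g<j$, the difference $\epsilon_g-\epsilon_j$ has the sign of $\psi'-\psi$. Thus \eqref{eq:cheb} has the sign of $\psi'-\psi$ wherever at least two of the $s_g$ are positive, and it is zero elsewhere.

(a) Suppose that the candidate solves \eqref{eq:core}. If $\psi'\ne\psi$, then $Et=0$ forces exactly one $s_g$ to be positive, almost surely. If $\psi'=\psi$, then $\epsilon_g$ does not depend on $g$. In either case, $\sum_gs_gw_g\epsilon_g=0$ yields $\epsilon_G=0$ almost surely. That is,
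\[
(\gamma-\gamma')+\X^T(\bbeta_1-\bbeta_1')+G(\beta_2-\beta_2')=0\quad\text{almost surely},
\]
and (A4) gives $\xxi'=\xxi$.

(b) Write $v=(v_\gamma,\vec v_1^T,v_2,v_\theta)^T$. Equation \eqref{eq:theta} gives $v_\theta=0$. At the true parameter $\epsilon_g=0$, and its derivative in direction $v$ is $\dot\epsilon_g=-(v_\gamma+\X^T\vec v_1+gv_2)$. Differentiating \eqref{eq:two} gives $\sum_gs_gw_g\dot\epsilon_g=0$ almost surely and $E\sum_gs_gw_gz_g\dot\epsilon_g=0$. For $g<j$, the difference $\dot\epsilon_g-\dot\epsilon_j$ has the sign of $v_2$. The argument of (a), applied to $\dot\epsilon_g$, gives $\dot\epsilon_G=0$ almost surely. Hence $v=0$.

(c) Equations \eqref{eq:theta}--\eqref{eq:cheb} do not use the form of $\lambda$ or $\lambda'$. At least two of the $s_g$ are positive with positive probability, so $Et=0$ forces $\psi'=\psi$. The first equation in \eqref{eq:two} then gives $\lambda'=\lambda$ almost surely. \qed

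\subsection{Paths in the Model}
\label{paths}
Let $\nu(d\x,g)=W\,\P(Y=0,d\x,G=g)$ be the population law of $(\X,G)$. By (A2) it factors as $\P_\theta(g)\delta(d\x|g)$. For arbitrary $(\xxi,\delta,\pi)$, define the finite measure
\begin{equation}\label{eq:Q}
Q(y,d\x,g,c,f)=\P_\theta(g)\,\delta(d\x|g)\,\frac{(\lambda\psi^g)^y}{W}\,\pi(c|y,\x,g)\,K_\theta(f|c,g).
\end{equation}
At the true values, $Q=\P$. The derivative $\vec S$ of its log density with respect to $\xxi$ is bounded, with components
\[
S_0=Y-\omega_1\lambda\psi^G/W,\qquad S_0\X,\qquad S_0G,\qquad \partial_\theta\log\{\P_\theta(G)K_\theta(F|C,G)\}.
\]
Every component of $\vec m$ has $\LL m=0$. Every component of $\vec u$ has $\LL u=Wk(g)$ with $\sum_gk(g)\P_\theta(g)=0$. Hence $\int\Psi(\xxi)\,dQ=0$ for every $\xxi$, whether or not $Q$ has mass one. Differentiating this identity gives
\begin{equation}\label{eq:info}
\Gamma^*a=-E\{\langle a,\Psi\rangle\vec S\},\qquad a\in\HH .
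\end{equation}

We always have $\sum_y\omega_yQ(Y=y)=1=\sum_y\omega_y\rho_y$. So $Q$ is a probability law with group fractions $\rho_0,\rho_1$ exactly when $\int(y-\rho_1)\,dQ=0$, and it then satisfies (A1)--(A3). At the truth, the derivative of this integral in $\gamma$ is
\begin{equation}\label{eq:positive}
E\{(Y-\rho_1)S_0\}=\int\lambda\psi^gW^{-2}\,d\nu>0 .
\end{equation}
We may therefore move $\eeta$, $\delta$ and $\pi$ freely and solve for $\gamma$ by the implicit function theorem. Move $\eeta$ linearly in $t$, or multiply $\delta$ or $\pi$ by $1+t\dot\ell$. This produces a path whose score is $E(\dot\ell+bS_0|O)$ for some constant $b$, for each of the following choices of $\dot\ell$:
\begin{enumerate}[label=(\roman*)]
\item any linear combination of the $\eeta$-components of $\vec S$;
\item any bounded function of $(\X,G)$ with $\int\dot\ell(\x,g)\,\delta(d\x|g)=0$ for all $g$;
\item any bounded function of $(Y,\X,G,C)$ with $E(\dot\ell|Y,\X,G)=0$.
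\end{enumerate}
Along these paths the density ratios and their first two derivatives are uniformly bounded, and the ratios stay away from zero. Thus the paths are differentiable in quadratic mean and preserve (A4). Since the group fractions are fixed, the score of every path lies in $L^2_0=\{h(O)\in L^2(\P):E(h|Y)=0\}$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}
\label{normality}
\emph{Step 1: the initial estimator.}
The function $\Psi$ and its first two derivatives are bounded in norm, uniformly over observations and over $\Xi$. A sample mean of bounded independent Hilbert space elements is within $O_P(N^{-1/2})$ of its expectation, by a variance calculation. Compactness and the Lipschitz property then give $\sup_\Xi\|\PN\Psi-E\Psi\|\to0$ in probability.

Polynomials are dense in $L^2$ of the law of $\X$, because $\X$ is bounded. So $E\{h\phi(\X)\}=0$ implies $E(h|\X)=0$ for any bounded $h$. By Theorem~\ref{thm:ident}, the continuous function $E\Psi$ vanishes only at $\xxi$, and $\Gamma$ is injective. Hence $\tilde\xxi$ is consistent. Furthermore,
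\[
\|\PN\Psi(\tilde\xxi)\|\le\|\PN\Psi(\xxi)\|=O_P(N^{-1/2}),\qquad
\PN\Psi(\tilde\xxi)-\PN\Psi(\xxi)=\{\Gamma+o_P(1)\}(\tilde\xxi-\xxi).
\]
As $\Gamma$ has a finite-dimensional domain, $\tilde\xxi-\xxi=O_P(N^{-1/2})$. The same variance calculation, in Hilbert-Schmidt norm, and the Lipschitz property show that $\|\hat\Gamma-\Gamma\|$ and $\|\hat\Omega-\Omega\|$ are $O_P(N^{-1/2})$.

\emph{Step 2: the influence function.}
Define $T:\HH\to L^2_0$ by $Ta=\langle a,\Psi-E(\Psi|Y)\rangle$, so that $\|Ta\|^2=\langle a,\Omega a\rangle$. Fix $v$. Let $\varphi_v$ be the element of smallest norm in the closure of the nonempty affine set $\{-Ta:\Gamma^*a=v\}$. It is linear in $v$ and orthogonal to $T(\ker\Gamma^*)$. Its squared norm is the infimum in the theorem, which is thus a quadratic form $v^T\Sigma v$.

The minimizer of $\|Ta\|^2+\tau\|a\|^2$ subject to $\Gamma^*a=v$ is
\[
a_\tau=(\Omega+\tau)^{-1}\Gamma\mu_\tau,\qquad \mu_\tau=\{\Gamma^*(\Omega+\tau)^{-1}\Gamma\}^{-1}v .
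\]
The matrix in braces is at least $\Gamma^*\Gamma/(\|\Omega\|+\tau)$, so $\mu_\tau=O(1)$. For each fixed $a$ with $\Gamma^*a=v$,
\[
\|\varphi_v\|^2\le\|Ta_\tau\|^2\le\|Ta_\tau\|^2+\tau\|a_\tau\|^2\le\|Ta\|^2+\tau\|a\|^2 .
\]
It follows that $\|a_\tau\|=O(\tau^{-1/2})$ and $\|Ta_\tau\|\to\|\varphi_v\|$. By Pythagoras' theorem, $-Ta_\tau\to\varphi_v$ in $L^2$.

\emph{Step 3: the estimated weights.}
Let $\hat a=\hat\Lambda v$. Then $\hat\Gamma^*\hat a=v$ and $(\hat\Omega+\tau)\hat a=\hat\Gamma\hat\mu$ for some $\hat\mu$. Subtracting the corresponding equations for $a_\tau$ gives
\[
(\hat\Omega+\tau)(\hat a-a_\tau)=\hat\Gamma(\hat\mu-\mu_\tau)+\zeta,\qquad
\hat\Gamma^*(\hat a-a_\tau)=(\Gamma-\hat\Gamma)^*a_\tau ,
\]
where $\zeta=(\hat\Gamma-\Gamma)\mu_\tau-(\hat\Omega-\Omega)a_\tau=O_P\{(N\tau)^{-1/2}\}$. Write $\hat a-a_\tau=e_0+e_1$, with $e_0\in\ker\hat\Gamma^*$ and $e_1$ in the range of $\hat\Gamma$. The second equation gives $\|e_1\|=O_P\{(N\tau)^{-1/2}\}$. Pairing the first with $e_0$ gives
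$\tau\|e_0\|^2\le\langle e_0,\zeta-(\hat\Omega+\tau)e_1\rangle$. Therefore
\[
\|\hat a-a_\tau\|=O_P(N^{-1/2}\tau^{-3/2})=o_P(1).
\]

\emph{Step 4: the expansion.}
Taylor's theorem gives $\PN\Psi(\tilde\xxi)=\PN\Psi(\xxi)+\hat\Gamma(\tilde\xxi-\xxi)+O_P(N^{-1})$. Also $\PN E(\Psi|Y)=E\Psi=0$, because $N_y/N=\rho_y$. Hence
\[
v^T(\hat\xxi-\xxi)=-\langle\hat a,\PN\Psi(\xxi)\rangle+O_P(N^{-1}\tau^{-1/2})
=-\PN Ta_\tau+o_P(N^{-1/2})=\PN\varphi_v+o_P(N^{-1/2}).
\]
The last equality uses $NE(\PN h)^2=\|h\|^2$ for $h\in L^2_0$. The central limit theorem in each group and the Cram\'er-Wold device give the normal limit. Furthermore,
\[
v^T\hat\Sigma v=\langle\hat a,\hat\Omega\hat a\rangle=\|T\hat a\|^2+O_P(N^{-1/2}\tau^{-1})\to\|\varphi_v\|^2
\]
in probability.

\emph{Step 5: regularity.}
Take a path with score $s$ and parameter derivative $\dot\xxi$. Differentiating $E_t\Psi(\xxi_t)=0$ gives $\Gamma\dot\xxi+E(\Psi s)=0$. Since $s\in L^2_0$, we get $E\{-(Ta)s\}=v^T\dot\xxi$ whenever $\Gamma^*a=v$. Passing to the limit,
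\begin{equation}\label{eq:gradient}
E(\varphi_vs)=v^T\dot\xxi .
\end{equation}
Regularity follows from Le Cam's third lemma. By Section~\ref{paths}, $\dot\eeta$ can take any value. So $\varphi_v\neq0$ whenever $v\neq0$ and $v_\gamma=0$, which proves positive definiteness. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
\label{efficiency}
We use the first assertion of Theorem 25.20 of \cite{van1998}. It concerns a parameter that is pathwise differentiable relative to a cone of scores, which need not be convex. It states that the asymptotic covariance of every regular estimator is at least the covariance of the gradient that lies in the closed linear span of the cone. Because $N_1/N$ is a fixed rational number, our sample splits into independent and identically distributed blocks of some size $l$, each with case fraction $\rho_1$. The block score $\sum s(O_i)$ and the block gradient $l^{-1}\sum\varphi_v(O_i)$ put us in the setting of that theorem.

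By \eqref{eq:gradient}, $\varphi_v$ is a gradient. It remains to show that it is orthogonal to every $h_0\in L^2_0$ that is orthogonal to all scores. Since $\varphi_v\perp T(\ker\Gamma^*)$, it suffices to show that each such $h_0$ lies in the closure of $T(\ker\Gamma^*)$. We do so by computing the orthogonal complement of the scores, following the general strategy of \cite{rrz1994}.

\emph{Step 1: reduction to a representation.}
By \eqref{eq:positive}, there is a constant $t_0$ such that $h=h_0-t_0(Y-\rho_1)$ satisfies $E(hS_0)=0$. The function $h$ has mean zero and is still orthogonal to every score. Hence it is orthogonal to $\vec S$ and to all functions of types (ii) and (iii) in Section~\ref{paths}. We claim that
\begin{equation}\label{eq:rep}
h=\vec a(\X)^T\vec m+\vec\kappa^T\vec u
\end{equation}
for a measurable function $\vec a$ and a constant vector $\vec\kappa$.

Suppose that \eqref{eq:rep} holds. Since $\vec u$ is bounded, $\vec a(\X)^T\vec m\in L^2$. Replace $\vec a$ by $\vec a\,I(|\vec a|\le n)$ and approximate the result by polynomials. As $\vec m$ is bounded, this gives $a_n\in\HH$ with $\langle a_n,\Psi\rangle\to h$ in $L^2$. By \eqref{eq:info}, $\Gamma^*a_n\to-E(h\vec S)=0$. The elements $a_n-\Gamma(\Gamma^*\Gamma)^{-1}\Gamma^*a_n$ belong to $\ker\Gamma^*$, and their images under $T$ converge to $h-E(h|Y)=h_0$. So only \eqref{eq:rep} remains to be proved.

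\emph{Step 2: consequences of orthogonality.}
Orthogonality to type (iii) gives $E(h|Y,\X,G,C)=E(h|Y,\X,G)$. By (P), $\bar h(y,\x,g)$ is therefore defined for almost every $\x$ and all $y,g$. By Lemma~\ref{lem:family}, it is affine in $g$ in any group that is not fully informative.

For $\dot\ell$ of type (ii), we have $0=E(h\dot\ell)=\int\dot\ell\,(\LL h/W)\,d\nu$. Hence $\LL h=Wk(g)$ for some function $k$, and $Eh=0$ gives $\sum_gk(g)\P_\theta(g)=0$. Thus, for constants $\kappa_1$ and $\kappa_2$,
\begin{equation}\label{eq:k}
\LL h=W\big[\kappa_1(A-\theta)+\kappa_2\{H-\theta(1-\theta)\}\big].
\end{equation}

It suffices to match $\bar h$ by a function of the form \eqref{eq:rep}. Indeed, for each $(y,\x,c)$ the remainder is then a vector over $f$ that is orthogonal to every $K_\theta(\cdot|c,g)$. It is therefore a combination of the functions \eqref{eq:null}, with coefficients depending on $\x$. All coefficients below solve finite linear systems and are measurable.

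\emph{Step 3: some group is fully informative.}
Subtract from $h$ the function $\kappa_1u_1$ and $\kappa_2$ times the second function in \eqref{eq:extra}. This reduces the problem to $\LL h=0$, so that $\bar h$ is determined by its values in either group.

Suppose that exactly one group $y$ is fully informative. In the other group, $\bar h$ is affine in $g$. There the conditional means of $m_1$ and $V-(\psi-1)\lambda B_y$ span the affine functions, because the first is nonzero at $g=2$ and the second is a nonzero multiple of $1-A$.

Suppose that both groups are fully informative, and consider $m_1$, $V-(\psi-1)\lambda B_0$ and $B_0-B_1$. In cases, their conditional means are $1-A+A/\psi$, $1-A$ and $-H/(\lambda\psi)$. These span all functions of $g$. In both situations \eqref{eq:rep} follows.

\emph{Step 4: neither group is fully informative, and $\psi\ne1$.}
By \eqref{eq:L}, subtracting $\kappa_1u_1+\kappa_2u_2/(\psi-1)$ reduces the problem to $\LL h=0$, with $\bar h$ still affine in both groups. Write $\bar h(1,\x,g)=b_0(\x)(1-A)+b_2(\x)A$. The function $\psi^g\bar h(1,\x,g)=-\bar h(0,\x,g)/\lambda$ is also affine, so its second difference $(1-\psi)(b_0-\psi b_2)$ vanishes. Hence $\bar h=b_0\bar m_1$, which proves \eqref{eq:rep}.

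\emph{Step 5: neither group is fully informative, and $\psi=1$.}
Now $W$ does not depend on $g$ and $\LL h$ is affine, so $\kappa_2=0$ in \eqref{eq:k}. It follows that
\[
\bar h=\kappa_1\bar u_1+\{y-(1-y)\lambda\}\{b_0(\x)+b_1(\x)(1-A)\}
=\kappa_1\bar u_1+b_0\bar m_1+(b_1\lambda/W)\,\bar u_2
\]
for some functions $b_0,b_1$. We must show that $b_1\lambda/W$ is constant. For this we use other full-data laws that generate the same observed law.

Let $\mathcal X_n$ be the set of $\x$ at which all probabilities in (P) are at least $1/n$. The function $b_1$ is square integrable on $\mathcal X_n$, since $\bar h\in L^2$. Choose a one-allele configuration $c_y\in\CC_y$ for each $y$, and let $(\Delta_0,\Delta_1,\Delta_2)=(1,-2,1)$. Take a function $j$ that vanishes outside $\mathcal X_n$, with $|j|\le1/(3n)$ and $E\{\omega_Yj(\X)\}=0$. Keep the law of $(Y,\X)$ and the kernels $K_\theta$, and set
\[
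\P'(G=g,C=c|y,\x)=\P(G=g,C=c|y,\x)+j(\x)\Delta_gI(c=c_y).
\]
The observed law is unchanged, because $\sum_g\Delta_gK_\theta(f|c_y,g)=0$. Under $\P'$, $G$ is still independent of $Y$ given $\X$, so (A1) holds with the same $\xxi$. The constraint on $j$ preserves (A2). Since $\P'$ and $\P$ are equivalent, (A4) holds as well.

The paths of Section~\ref{paths} built from $\P'$ are therefore paths through the true observed law, and $h$ is orthogonal to their scores. At $\psi=1$, $S_0$ is a function of $(Y,\X)$, so $E'(hS_0)=E(hS_0)=0$. The path that moves $\beta_2$ then gives $E'(hS_0G)=0$. Subtract $E(hS_0G)=0$, and use $\sum_g\Delta_gg=0$ and $\sum_g\Delta_gg^2=2$, to obtain
\[
0=E\Big\{j(\X)S_0\sum_g\Delta_g\,g\,\bar h(Y,\X,g)\Big\}
=E\Big(j(\X)S_0\big[\kappa_1\omega_Y-b_1(\X)\{Y-(1-Y)\lambda\}\big]\Big).
\]
Direct calculation with $\P(Y=1|\X)=\lambda/(1+\lambda)$ gives
\[
E(\omega_YS_0|\X)=0,\qquad E[S_0\{Y-(1-Y)\lambda\}|\X]=\frac{\lambda}{1+\lambda},\qquad E(\omega_Y|\X)=\frac W{1+\lambda}.
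\]
After rescaling $j$, we conclude that $E\{jb_1\lambda/(1+\lambda)\}=0$ for every bounded $j$ supported on $\mathcal X_n$ with $E\{jW/(1+\lambda)\}=0$. Thus $b_1\lambda/W$ is almost surely constant on $\mathcal X_n$. By (P), these sets increase to a set of probability one. This proves \eqref{eq:rep} and the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:param}}
At the coordinate $(y,c,f)=(0,\text{self},g)$, the vector $\vec b_g(\x)$ is bounded away from zero and the other two vectors vanish. So $\Pi(\x)$ is smooth in the parameters, with bounded derivatives. Each appended component of $\Psi$ integrates to zero under \eqref{eq:Q} for every $(\xxi,\aalpha)$. Thus Section~\ref{paths} applies, with the score for $\aalpha$ added to $\vec S$ and with type (iii) omitted.

The original moments determine $\xxi$, globally and to first order, by Theorem~\ref{thm:ident}. At the true $\xxi$,
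\[
E\vec u_3(\aalpha')=E\{R(e^{-\aalpha'^T\vec d}-e^{-\aalpha^T\vec d})\vec d\},
\]
a calibration equation of the kind used in \cite{chang2008}. Its inner product with $\aalpha'-\aalpha$ is negative unless $\aalpha'=\aalpha$. Its derivative $-E(Re^{-\aalpha^T\vec d}\vec d\vec d^T)$ is nonsingular. So $E\Psi$ has a unique zero, $\Gamma$ is injective, and Section~\ref{normality} applies unchanged.

For efficiency, Step 1 of Section~\ref{efficiency} again reduces the claim to \eqref{eq:rep}. Let $\vec h(\x)$ be the vector of values of $h$ over $(y,c,f)$. Orthogonality to type (ii) gives $\vec h(\x)^T\vec b_g(\x)=Wk(g)$ for $\nu$-almost all $(\x,g)$, where $\sum_gk(g)\P_\theta(g)=0$. The function $\omega_YR\,\pi_\alpha^{-1}k(G)$ is a combination of the components of $\vec u_4$ and has the same inner products. After subtracting it, $\vec h(\x)$ is orthogonal to $\vec b_g(\x)$ whenever $\P(G=g|\x)>0$. For any other $g$, the outcome $(0,\text{self},g)$ has probability zero given $\x$, and we may alter $h$ there to obtain orthogonality as well. Then $h=\vec h(\X)^T\Pi(\X)\vec 1_{(Y,C,F)}$, as required. \qed

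\subsection{Proof of Proposition~\ref{prop:sharp}}
Suppose first that neither group is fully informative. Fix $x\in\{0,1\}$, and put
\[
q_{y0}=E\{I(Y=y)(1-A)|X=x\},\qquad q_{y1}=E\{I(Y=y)A|X=x\}.
\]
For $\psi'$ near $\psi\ne1$, define
\[
\lambda'=\frac{q_{10}+q_{11}/\psi'}{q_{00}+\psi'q_{01}},\qquad
h'=\frac{q_{10}/\lambda'-q_{00}}{\psi'-1},\qquad
(s_0',s_1',s_2')=(q_{00}-h',\,2h',\,q_{01}-h'),
\]
and let $\P'(Y=y,G=g|x)=s_g'(\lambda'\psi'^g)^y$. By \eqref{eq:identities}, $\P'$ has the same four values $q_{ya}$ as $\P$. For each $y$, the two laws therefore differ by a multiple of $(1,-2,1)$. By \eqref{eq:L} they agree at $\psi'=\psi$, so this multiple is small for $\psi'$ near $\psi$. By (P), the whole difference can be assigned to a one-allele configuration in group $y$. Keeping the law of $X$, we obtain a full-data law with genetic odds ratio $\psi'$ in stratum $x$. It has the same observed law and the same $E(\omega_YA)$. Using one value $\psi'\ne\psi$ in both strata proves the claim for Model~II.

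For Model~I we must also preserve $E(\omega_YH)$. Let $b_x(\psi')=E'(\omega_YH|x)$, a continuous function of $\psi'$. By \eqref{eq:L},
\[
(\psi'-1)b_x(\psi')=E'\{(\omega_0/\lambda'+\omega_1\psi')V'|x\},
\]
and the right side is the same under $\P$. Also $E(m_1'|x)=0$ by the choice of $\lambda'$. Hence $(\psi'-1)\{b_x(\psi')-b_x(\psi)\}$ equals \eqref{eq:cheb}, which has the sign of $\psi'-\psi$. By the intermediate value theorem, there are $\psi_0'>\psi>\psi_1'$, arbitrarily close to $\psi$, with
\[
\sum_x\P(X=x)\{b_x(\psi_x')-b_x(\psi)\}=0 .
\]
The resulting law satisfies (A2) and has $\beta_3=\log(\psi_1'/\psi_0')\ne0$.

Now suppose that the cases are fully informative. In both models, \eqref{eq:theta} identifies $\theta$. The criterion $E\{Ye^{-b}+(1-Y)b\}$ is then determined by the observed law for every function $b(X,G)$ that is affine in $G$. Conditioning on $(X,G)$ shows that its unique minimizer is the true log odds. By (P), that function determines the coefficients of $1,X,G$ and $XG$. If the controls are fully informative, the same argument applies to $E\{(1-Y)e^{b}-Yb\}$. \qed

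\end{document}
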